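# A sharp size–accuracy trade-off for matrix inequalities related to the permanental bound on the capacity of MIMO channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurvits proved that the polynomial $F_A$ behind the permanental bound on the ergodic capacity of MIMO channels is zero or H-Stable. A nonzero $F_A$ is therefore log-concave on a convex cone $K_A$, its hyperbolicity cone. We ask whether this cone can be described, at least approximately, by a small linear matrix inequality without auxiliary variables.

We give explicit $M\times(3M-2)$ zero-one matrices $A$, with $F_A$ computable in $O(M)$ arithmetic operations, for which any sufficiently small error $\epsilon$ requires size $\exp(\Omega(\min\{M,\epsilon^{-1/2}\}))$. The bound is optimal up to the constant in the exponent and a factor $M$. In particular, exponential size is already needed at error $M^{-2}$.

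## 1. The question

For a non-negative $M\times N$ matrix $A$, $M<N$, let $A_S$ be the submatrix with column set $S$, and put
$$
F_A(\lambda)=\sum_{|S|=M}\operatorname{Per}(A_S)\prod_{j\in S}\lambda_j .
$$
Gao et al. [5] conjectured that $\log F_A$ is concave on $\mathbb R_+^N$. Gurvits [9] proved this by showing that $F_A$ is zero or **H-Stable**, which means that it does not vanish when all $\operatorname{Re}\lambda_j>0$.

For $F_A\ne0$, Gårding's theory [6] then gives more. The component of $\{F_A\neq0\}\subset\mathbb R^N$ containing the open positive orthant is a convex cone, and $\log F_A$ is concave on it. Its closure is the **hyperbolicity cone** $K_A$. For every point $\mathbf e$ of the component,
$$
K_A=\{\lambda: F_A(\lambda+t\mathbf e)\neq0\text{ for all }t>0\}. \tag{1}
$$

For a determinant $\det(\sum_j\lambda_jL_j)$ with $L_j\succeq0$, these properties are elementary linear algebra. By the Godsil–Gutman formula [8], $F_A$ is an average of such determinants. A natural strengthening of [9] would replace the average by one matrix of moderate size that defines the same cone, or nearly the same cone.

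**Definition 1.1.** Let $L(\lambda)=\sum_j\lambda_jL_j$, with real symmetric $r\times r$ matrices $L_j$. The pencil $L$ is an **$\epsilon$-description** of $K_A$ of size $r$ if
$$
\lambda\in K_A\ \Longrightarrow\ L(\lambda)\succeq0\ \Longrightarrow\ \lambda+\epsilon\|\lambda\|_\infty\mathbf 1\in K_A ,
$$
where $\mathbf 1=(1,\dots,1)$. A $0$-description is exact.

**Example 1.2.** Let $G$ be a simple graph on $M$ vertices. The matrix $A_G$ consists of the $M\times M$ identity matrix followed by the vertex–edge incidence matrix of $G$. We write $K_G$ for its cone and $r_\epsilon(G)$ for the least size of an $\epsilon$-description of $K_G$.

The **chain** $G_m$ is the union of the complete graphs on the $m$ blocks
$$
\{s_{i-1},p_i,q_i,s_i\},\qquad 1\le i\le m .
$$
Here $M=3m+1$ and $N=3M-2$, and all degrees are at most $6$.

**Theorem 1.3.** *There are absolute constants $c,\epsilon_0>0$ for which the following hold, with the convention $1/0=\infty$.*

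*(a) For all $m\ge1$ and $0\le\epsilon\le\epsilon_0$, with $M=3m+1$,*
$$
r_\epsilon(G_m)\ \ge\ \exp\big(c\min\{M,\epsilon^{-1/2}\}\big).
$$

*(b) Let $G$ be connected, with $M\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. For $0\le\epsilon\le1$,*
$$
r_\epsilon(G)\ \le\ M\,\Delta^{\min\{M,\sqrt{5\Delta/\epsilon}\}} .
$$
*In particular, $r_\epsilon(G_m)\le M\exp(10\min\{M,\epsilon^{-1/2}\})$.*

So the chains have descriptions of polynomial size exactly when $\epsilon=\Omega(1/\log^2M)$.

As in [17], two closed cones are at **Hausdorff distance** at most $\nu$ if every unit vector of either cone is within Euclidean distance $\nu$ of the other.

**Corollary 1.4.** *For all large $M=3m+1$, every pencil $L$ such that $\{L\succeq0\}$ is at Hausdorff distance at most $M^{-3}$ from $K_{G_m}$ has size at least $e^{cM/12}$.*

For comparison, the exponential lower bound of Raghavendra, Ryder, Srivastava and Weitz [17] concerns non-explicit polynomials and exponentially small distances. Earlier work is discussed further in Section 4.

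## 2. Matching polynomials and contractions

*Besides (1), we use three published results: Amini's path tree theorem, Calderón's theorem on biquadratic forms, and the quantum Pinsker inequality. Each is stated where it is needed.*

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product (Frobenius, for matrices), and $\|\cdot\|_1$ for the trace norm. A **contraction** is a matrix $B$ of operator norm at most $1$; it satisfies $\|BXB^T\|_1\le\|X\|_1$. A **density matrix** is a positive semidefinite matrix of trace $1$. All constants in $O(\cdot)$ are absolute.

The columns of $A_G$ are indexed by vertices and edges. We make the invertible change of variables
$$
x_v=\lambda_v+\sum_{u:\,uv\in E}\lambda_{uv},\qquad a_{uv}=\lambda_{uv}.
$$

**Fact 2.1.** $F_{A_G}$ is the multivariate matching polynomial
$$
\mu_G(x,a)=\sum_{\text{matchings }\mathcal M}(-1)^{|\mathcal M|}\prod_{uv\in\mathcal M}a_{uv}^2\prod_{v\text{ unmatched}}x_v .
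$$

**Proof.** Expanding $\prod_vx_v$ lets each row choose a column in which it has a $1$. The polynomial $F_{A_G}$ keeps the injective choices. Injectivity fails exactly when both ends of some edge choose that edge, and such edges form a matching. Apply inclusion–exclusion. ∎

In the chain, consecutive blocks interact only through whether their common vertex is matched. Hence $\mu_{G_m}$ can be evaluated with $2\times2$ transfer matrices in $O(M)$ operations.

Let $\mathbf e$ be the point with all $x_v=1$ and $a=0$. It lies in the non-negative $\lambda$-orthant and $\mu_G(\mathbf e)=1$, so (1) applies to it. In particular, $K_G$ is invariant under $a\mapsto-a$.

**Example 2.2.** (i) Suppose that $a$ is supported on a forest. Then $\mu_G(x,a)$ is the determinant of the symmetric matrix with diagonal $x$ and off-diagonal entries $a$. By (1), $(x,a)\in K_G$ if and only if this matrix is positive semidefinite.

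(ii) Let $v_0v_1\dots v_kv_0$ be a simple cycle with $k\in\{2,3\}$, let $P$ be the path $v_0\dots v_k$, and let $b\in\mathbb R$. The point
$$
a=-1\text{ on }P,\qquad a_{v_kv_0}=b,\qquad x_v=\deg_P(v)+3b^2[v=v_0], \tag{2}
$$
with all other coordinates zero, belongs to $K_G$.

To see this, replace the two entries $b$ in the corresponding symmetric matrix by $ib$ and $-ib$. The two orientations of the cycle now cancel in the determinant, which equals $\mu_G$ for every choice of the diagonal. The resulting Hermitian form is
$$
\sum_{j<k}|z_{j+1}-z_j|^2+3b^2|z_0|^2+2\operatorname{Re}\big(ib\,\bar z_0(z_k-z_0)\big).
$$
It is non-negative because the first sum is at least $|z_k-z_0|^2/3$.

The **path tree matrix** $\Gamma_v(x,a)$, which goes back to Godsil [7], is indexed by the simple paths starting at $v$. Its diagonal entry at a path ending in $u$ is $x_u$. The entry between that path and its extension by an edge $uw$ is $a_{uw}$. All other entries vanish.

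**Fact 2.3** (Amini [1, Theorem 2.12 and its proof]). If $G$ is connected, then $K_G=\{\Gamma_v\succeq0\}$ for every vertex $v$.

Now fix any pencil of size $r$ that is positive semidefinite on $K_G$:
$$
L(x,a)=\sum_vx_vC_v+\sum_{uv\in E}a_{uv}D_{uv}.
$$
Example 2.2(i) gives $C_v\succeq0$. Put $R_v=C_v^{1/2}$.

**Fact 2.4.** There are $r\times r$ contractions $B_{uv}=B_{vu}^T$, $uv\in E$, such that for all $z\in\mathbb R^r$, with $\psi_v=R_vz$,
$$
z^TL(x,a)z=Q_{x,a}(\psi):=\sum_vx_v|\psi_v|^2+2\sum_{uv\in E}a_{uv}\langle\psi_u,B_{uv}\psi_v\rangle . \tag{3}
$$

**Proof.** By Example 2.2(i), $b^2C_u+btD_{uv}+t^2C_v\succeq0$ for all real $b,t$. Calderón's theorem [4] says that a non-negative biquadratic form on $\mathbb R^2\times\mathbb R^r$ is a sum of squares of bilinear forms. So this matrix equals $(bU+tW)^T(bU+tW)$ for some real rectangular matrices $U,W$. Polar decomposition gives $U=O_1R_u$ and $W=O_2R_v$ with contractions $O_1,O_2$. Take $B_{uv}=O_1^TO_2$. ∎

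**Fact 2.5.** If $W_0,\dots,W_m$ is a martingale of $r\times r$ density matrices on a finite probability space, then
$$
\sum_{i=1}^m\mathbb E\|W_i-W_{i-1}\|_1^2\le2\ln r .
$$

**Proof.** The entropy $H(W)=-\operatorname{tr}W\ln W$ lies in $[0,\ln r]$. For density matrices with $\operatorname{range}W\subseteq\operatorname{range}W'$, the quantum Pinsker inequality [10] states that
$$
\tfrac12\|W-W'\|_1^2\le\operatorname{tr}W(\ln W-\ln W').
$$
Take $W=W_i$ and $W'=W_{i-1}$. By the martingale property, the right side has expectation $\mathbb EH(W_{i-1})-\mathbb EH(W_i)$. Sum over $i$. ∎

Let $\mathcal B$ be a set of four pairwise adjacent vertices. Let $\Pi$ be the orthogonal projection of $(\mathbb R^r)^{\mathcal B}$ onto the orthogonal complement of
$$
\mathcal E=\{(R_vz)_{v\in\mathcal B}:z\in\mathbb R^r\}.
$$
Write $\Pi\psi=\sum_{v\in\mathcal B}\Pi_v\psi_v$. Each $\Pi_v:\mathbb R^r\to(\mathbb R^r)^{\mathcal B}$ is a contraction.

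The lower bound rests on the following obstruction, which does not depend on $r$.

**Proposition 2.6.** *There is an absolute constant $\delta_0>0$ with the following property. Suppose that $\delta>0$ and that density matrices $\rho_v$, $v\in\mathcal B$, satisfy*
$$
\|B_{uv}\rho_vB_{uv}^T-\rho_u\|_1\le\delta,\qquad \operatorname{tr}(\Pi_v\rho_v\Pi_v^T)\le\delta \tag{4}
$$
*for all distinct $u,v\in\mathcal B$. Then $\delta\ge\delta_0$.*

**Proof.** Assume $\delta\le1$ and name the vertices $0,1,2,3$. For a walk $\omega=v_0v_1\dots v_k$, put $B_\omega=B_{v_kv_{k-1}}\cdots B_{v_1v_0}$. If $\omega$ starts at $0$, put $X_\omega=B_\omega\rho_0^{1/2}$. We concatenate walks from left to right and write $\omega^{-1}$ for the reversed walk. All walks below have at most $30$ steps.

If $\omega$ ends at $v$, induction on its length gives $\|X_\omega X_\omega^T-\rho_v\|_1=O(\delta)$. Therefore
$$
1-O(\delta)\le|X_\omega|^2\le1,\qquad|\Pi_vX_\omega|^2=O(\delta). \tag{5}
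$$

*Removing a backtrack.* Every contraction $B$ satisfies $|B^TBX-X|^2\le|X|^2-|BX|^2$. By (5), replacing a segment $vuv$ of $\omega$ by $v$ changes $X_\omega$ by $O(\delta^{1/2})$. The later steps of the walk are contractions and do not enlarge this error.

*Reversing a cycle.* Let $\omega$ end at $v_0$, and let $C=v_0\dots v_kv_0$ be a simple cycle, $k\in\{2,3\}$. We claim that
$$
|X_{\omega C}+X_{\omega C^{-1}}|=O(\delta^{1/8}). \tag{6}
$$
Put $J=B_C$, $X=X_{\omega C^{-1}}$ and $Y=X\pm JX$. Define $\Psi_{v_j}=B_{v_0\dots v_j}Y$ for $0\le j\le k$. Put $\Psi_v=0$ at the remaining vertex, if there is one. By (5), $|\Psi|=O(1)$ and $|\Pi\Psi|=O(\delta^{1/2})$.

Let $Q$ be the form (3) at the point (2), where $|b|\le1$. Extend it to matrices by summing over columns. It involves only the vertices of $\mathcal B$, has norm $O(1)$, and is non-negative on $\mathcal E$. The columns of $\Psi-\Pi\Psi$ lie in $\mathcal E$, so
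$$
-O(\delta^{1/2})\le Q(\Psi)=\big(|Y|^2-|B_{v_0\dots v_k}Y|^2\big)+3b^2|Y|^2+2b\langle Y,JY\rangle .
$$
The term in parentheses is a non-negative quadratic form in $Y$. By (5) it is $O(\delta)$ at $X$ and at $JX$, hence also at $Y$. Taking $b=\delta^{1/4}$ and $b=-\delta^{1/4}$ gives $|\langle Y,JY\rangle|=O(\delta^{1/4})$.

Subtracting the values for the two choices of $Y$, we obtain
$$
\langle X,J^2X\rangle+|JX|^2=O(\delta^{1/4}).
$$
Together with (5), this gives $|X+J^2X|^2=O(\delta^{1/4})$. Finally, $J^2X=X_{\omega C^{-1}CC}$ is within $O(\delta^{1/2})$ of $X_{\omega C}$, by removing backtracks. This proves (6).

*Seven reversals.* Consider the triangles $\alpha=0120$, $\beta=0230$, $\gamma=0310$. After removing backtracks,
$$
\alpha\beta=01230,\qquad\beta\gamma=02310,\qquad\gamma\alpha=03120,\qquad\alpha\beta\gamma=012310 .
$$
The first three are simple cycles. The fourth is the triangle $1231$, entered and left along the edge $01$. So reversing a segment equal to one of these seven walks, or to its inverse, changes the sign of $X_\omega$, up to an error $O(\delta^{1/8})$. Each arrow below is one such reversal:
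$$
\begin{aligned}
\alpha\beta\gamma&\to\gamma^{-1}\beta^{-1}\alpha^{-1}\to\gamma^{-1}\alpha\beta\to\gamma\alpha\beta\to\alpha^{-1}\gamma^{-1}\beta\\
&\to\alpha^{-1}\gamma^{-1}\beta^{-1}\to\alpha^{-1}\beta\gamma\to\alpha\beta\gamma .
\end{aligned}
$$
There are seven arrows, so $2|X_{\alpha\beta\gamma}|=O(\delta^{1/8})$. This contradicts (5) when $\delta$ is smaller than a suitable absolute constant. ∎

## 3. Proof of the theorem

A **route** in the $i$-th block of $G_m$ is a simple path from $s_{i-1}$ to $s_i$ inside the block, together with a sign $\sigma_{uv}=\pm1$ on each of its edges. There are five paths and $2+4+4+8+8=26$ routes. A sequence $y=(y_1,\dots,y_m)$ of routes, one per block, gives a signed path $P=P(y)$ from $s_0$ to $s_m$ with at most $3m$ edges.

For a graph $G$ containing $G_m$, define the test point $\xi(y)=(x,a)$ by
$$
a_{uv}=\begin{cases}-\sigma_{uv},&uv\in P,\\0,&uv\notin P,\end{cases}
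\qquad
x_v=\begin{cases}\deg_P(v),&v\in P,\\1,&v\notin P.\end{cases}
$$
The corresponding symmetric matrix is the direct sum of a signed path Laplacian and an identity matrix. It is singular, so Example 2.2(i) gives
$$
\xi(y)-t\mathbf e\notin K_G\qquad\text{for all }t>0. \tag{7}
$$

**Proposition 3.1.** *There are absolute constants $c_1>0$ and $0<\kappa\le1/100$ with the following property. Let $G$ contain $G_m$ as a subgraph, and let $L$ be a pencil of size $r$ that is positive semidefinite on $K_G$. Put $t=\kappa/m^2$. If $L(\xi(y)-t\mathbf e)\not\succeq0$ for every $y$, then $\ln r\ge c_1m$.*

**Proof.** Put $\theta=5\sqrt\kappa\le1/2$. We fix $\kappa$ at the end, and no implied constant depends on it. The plan is to show that if $r$ is small, then some block satisfies (4) with a small $\delta$.

*Step 1: transport along the path.* For each $y$ choose $z$ with $z^TL(\xi(y)-t\mathbf e)z<0$, and put $\psi_v=R_vz$. For $uv\in P$ let
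$$
d_{uv}=|\psi_u|^2+|\psi_v|^2-2\sigma_{uv}\langle\psi_u,B_{uv}\psi_v\rangle\ \ge\ |\psi_u-\sigma_{uv}B_{uv}\psi_v|^2 .
$$
Note that $d_{uv}=d_{vu}$. By (3),
$$
\sum_{uv\in P}d_{uv}+(1-t)\sum_{v\notin P}|\psi_v|^2<t\sum_{v\in P}|\psi_v|^2 .
$$
The right side must be positive, so we may scale $z$ to have $\max_{v\in P}|\psi_v|=1$. Then $\sum d_{uv}\le4mt$, and Cauchy–Schwarz gives $\sum\sqrt{d_{uv}}\le\sqrt{12m^2t}\le\theta$.

For $u,v\in P$, in either order, let $T_{uv}$ be the product of the matrices $\sigma B$ along $P$ from $v$ to $u$. It is a contraction, and telescoping gives
$$
|\psi_u-T_{uv}\psi_v|\le\theta . \tag{8}
$$
Choosing $u$ with $|\psi_u|=1$ shows that $1-\theta\le|\psi_v|\le1$ for all $v\in P$. Put $\phi_v=\psi_v/|\psi_v|$ and $\Phi_v=\phi_v\phi_v^T$. Then $|\phi_u-T_{uv}\phi_v|\le3\theta$, and so
$$
\|\Phi_u-T_{uv}\Phi_vT_{uv}^T\|_1\le6\theta . \tag{9}
$$

*Step 2: a block whose route has little effect at either end.* Let $y_1,\dots,y_m$ be independent and uniform. Apply Fact 2.5 to
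$$
W_i=\mathbb E[\Phi_{s_0}\mid y_1,\dots,y_i]\qquad\text{and}\qquad W_i'=\mathbb E[\Phi_{s_m}\mid y_i,\dots,y_m],
$$
reading the second sequence backwards from $W'_{m+1}=\mathbb E\Phi_{s_m}$. Adding the two bounds, we find an index $i$ for which
$$
\mathbb E\|W_i-W_{i-1}\|_1\le\eta,\qquad\mathbb E\|W_i'-W_{i+1}'\|_1\le\eta,\qquad\eta:=2\sqrt{(\ln r)/m}.
$$
Fix this $i$. Write its block as $\mathcal B=\{s,p,q,s'\}$, where $s=s_{i-1}$ and $s'=s_i$.

The contraction $T=T_{s\,s_0}$ depends only on $y_1,\dots,y_{i-1}$, and these are independent of $y_i$. Hence
$$
\mathbb E[T\Phi_{s_0}T^T\mid y_i]-\mathbb E[T\Phi_{s_0}T^T]=\mathbb E[T(W_i-W_{i-1})T^T\mid y_i].
$$
With (9), this gives
$$
\mathbb E\big\|\mathbb E[\Phi_s\mid y_i]-\mathbb E\Phi_s\big\|_1\le\eta+12\theta .
$$
The same bound holds at $s'$, using $W'$ and $T_{s's_m}$.

Put $\zeta=\eta+\theta$, $\rho_s=\mathbb E\Phi_s$ and $\rho_{s'}=\mathbb E\Phi_{s'}$. For a route $j$ of the block and a vertex $v$ on it, put $\rho_v^j=\mathbb E[\Phi_v\mid y_i=j]$. Each route has probability $1/26$, so for $v\in\{s,s'\}$ and every $j$,
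$$
\|\rho_v^j-\rho_v\|_1=O(\zeta). \tag{10}
$$

*Step 3: the first condition in (4).* If $uv$ is an edge of the route $j$, taken in either direction, then (9) gives
$$
\|\rho_u^j-B_{uv}\rho_v^jB_{uv}^T\|_1\le6\theta . \tag{11}
$$
On every route through $p$, this vertex is next to $s$ or to $s'$. So $\rho_p^j$ is within $O(\zeta)$ of $B_{ps}\rho_sB_{ps}^T$ or of $B_{ps'}\rho_{s'}B_{ps'}^T$. For a route $j_0$ along $s\,p\,s'$, it is within $O(\zeta)$ of both.

Define $\rho_p=\rho_p^{j_0}$, and define $\rho_q$ in the same way. Then (10) holds for every vertex of every route. Every edge of the block lies on some route, so (11) gives the first condition in (4) with $\delta=O(\zeta)$.

*Step 4: the second condition in (4).* Let $j$ be the route along $s\,p\,q\,s'$ with signs $\sigma_1,\sigma_2,\sigma_3$, and put
$$
Z_j=\sum_{v\in\mathcal B}\Pi_vT_{vs}=\Pi_s+\sigma_1\Pi_pB_{ps}+\sigma_1\sigma_2\Pi_qB_{qp}B_{ps}+\sigma_1\sigma_2\sigma_3\Pi_{s'}B_{s'q}B_{qp}B_{ps}.
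$$
By the definition of $\Pi$, we have $\sum_v\Pi_v\psi_v=0$. So (8) gives $|Z_j\phi_s|\le8\theta$ whenever $y_i=j$, and $\operatorname{tr}(Z_j\rho_s^jZ_j^T)\le64\theta^2$. Since $Z_j$ has operator norm at most $4$, (10) gives $\operatorname{tr}(Z_j\rho_sZ_j^T)=O(\zeta)$.

Average over the eight choices of signs. The cross terms cancel, leaving
$$
\sum_{v\in\mathcal B}\operatorname{tr}\big(\Pi_vT_{vs}\rho_sT_{vs}^T\Pi_v^T\big)=O(\zeta).
$$
The terms are non-negative, and $\|T_{vs}\rho_sT_{vs}^T-\rho_v\|_1=O(\zeta)$ by Step 3. This gives the second condition in (4) with $\delta=O(\zeta)$.

Proposition 2.6 now shows that $\eta+\theta\ge\zeta_0$ for an absolute constant $\zeta_0>0$. Choose $\kappa$ so that $\theta\le\zeta_0/2$. Then $\eta\ge\zeta_0/2$, that is, $\ln r\ge\zeta_0^2m/16$. ∎

**Proof of Theorem 1.3(a).** Put $\epsilon_0=\kappa/53$, and let $L$ be an $\epsilon$-description of $K=K_{G_m}$ of size $r$. Set
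$$
k=\min\big\{m,\lfloor\sqrt{\epsilon_0/\epsilon}\rfloor\big\}\ge1,\qquad t=\kappa/k^2>52\epsilon .
$$
Let $\xi$ be a test point for the subchain $G_k\subseteq G_m$. The $\lambda$-coordinates of $\xi-t\mathbf e$ lie in $[-1,4]$. If $L(\xi-t\mathbf e)\succeq0$, then $\xi-t\mathbf e+4\epsilon\mathbf 1\in K$.

The point $13\mathbf e-\mathbf 1$ has $a=-1$ and $x_v=12-\deg v\ge\deg v$. Changing the sign of $a$ puts it in the non-negative $\lambda$-orthant, so it belongs to $K$. Adding $4\epsilon$ times this point gives $\xi-(t-52\epsilon)\mathbf e\in K$, which contradicts (7).

So Proposition 3.1 applies, and
$$
\ln r\ge c_1k\ge c_1\min\big\{M/4,\tfrac12\sqrt{\epsilon_0/\epsilon}\big\}.\qquad∎
$$

**Proof of Theorem 1.3(b).** Let $\ell=\min\{M,\lfloor\sqrt{5\Delta/\epsilon}\rfloor\}$. Let $\Gamma_v^{\ell}$ be the principal submatrix of $\Gamma_v$ on the paths with fewer than $\ell$ edges, and put $L=\bigoplus_v\Gamma_v^\ell$. This pencil has size at most $M\Delta^\ell$. By Fact 2.3 it is positive semidefinite on $K_G$, and it is exact if $\ell=M$. Assume then that $\ell<M$.

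Suppose $L(x,a)\succeq0$ and fix $v$. For an integer $k$, consider the principal submatrix of $\Gamma_v$ on the paths whose length lies in $[k+1,k+\ell]$. It splits according to the components of this part of the tree. Deleting the common prefix in a component identifies its block with a principal submatrix of some $\Gamma_u^\ell$. So the submatrix is positive semidefinite.

Let $\chi(j)$ be proportional to $\sin\frac{\pi j}{\ell+1}$ for $1\le j\le\ell$ and zero otherwise, normalized by $\sum_j\chi(j)^2=1$. Then
$$
\tau:=\sum_j\chi(j)\chi(j+1)=\cos\frac{\pi}{\ell+1}\ge1-\frac5{(\ell+1)^2}\ge1-\frac\epsilon\Delta .
$$
Let $E_k$ be the diagonal matrix with entry $\chi(j-k)$ at each path of length $j$. We obtain
$$
\Gamma_v(x,\tau a)=\sum_kE_k\Gamma_v(x,a)E_k\succeq0 ,
$$
so $(x,\tau a)\in K_G$.

The difference between the original point $\lambda$ and $(x,\tau a)$ is $(0,(1-\tau)a)$. Its $\lambda$-coordinates have absolute value at most $\Delta(1-\tau)\|\lambda\|_\infty\le\epsilon\|\lambda\|_\infty$. Since $K_G$ is a convex cone containing the orthant, $\lambda+\epsilon\|\lambda\|_\infty\mathbf 1\in K_G$. The last assertion follows from $\sqrt{30}\ln6<10$. ∎

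**Proof of Corollary 1.4.** Put $K=K_{G_m}$, $S=\{L\succeq0\}$ and $\nu=M^{-3}$. All norms refer to the $\lambda$-coordinates.

The unit ball around $\mathbf 1$ lies in $K$, so each of its points is within $\nu(\sqrt N+1)\le1/2$ of $S$. By separation, the closed convex set $S$ contains the ball of radius $1/2$ around $\mathbf 1$. Consequently,
$$
\lambda\in K\Rightarrow\lambda+2\nu|\lambda|\mathbf 1\in S,\qquad\lambda\in S\Rightarrow\lambda+\nu|\lambda|\mathbf 1\in K . \tag{12}
$$

Let $h(\lambda)=\sum_vx_v$, so that $|h(\lambda)|\le2N\|\lambda\|_\infty$. On $K$, Fact 2.3 gives $x_v\ge0$ and $2|a_{uv}|\le x_u+x_v$. Hence $|\lambda|\le h(\lambda)+3\sum|a_{uv}|\le10h(\lambda)$ on $K$.

Define $L'(\lambda)=L(\lambda')$, where $\lambda'=\lambda+20\nu h(\lambda)\mathbf 1$. By (12), $L'$ is positive semidefinite on $K$. For large $M$ we have $|\lambda'|\le2\sqrt N\|\lambda\|_\infty$. So (12) also shows that $L'(\lambda)\succeq0$ implies $\lambda+42N\nu\|\lambda\|_\infty\mathbf 1\in K$.

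Thus $L'$ is a $126M^{-2}$-description of the same size as $L$. Apply Theorem 1.3(a). ∎

## 4. Conclusion

At the end of [9], Gurvits leaves room for a direct but "monstrous" proof. Theorem 1.3 shows that one direct route, exhibiting $K_A$ as the solution set of a matrix inequality, deserves the adjective. This is so even for sparse $A$ and even with error $M^{-2}$.

The closest earlier result is [17]. It shows by a packing argument that some hyperbolic polynomials of degree $d$ in $n$ variables require size $(n/d)^{\Omega(d)}$ at Hausdorff distance $n^{-4nd}$. Those polynomials take exponentially many bits to specify. Corollary 1.4 gives an exponential bound at inverse polynomial distance, for an explicit polynomial that can be evaluated with linearly many operations.

For explicit cones, Kummer [11] proved a linear lower bound on exact descriptions of the ball. Oliveira [15] proved a superpolynomial bound on exact descriptions for the matching polynomial, assuming $\mathrm{VP}\ne\mathrm{VNP}$. Proposition 3.1 and (7) give $r_0(G)\ge e^{c_1m}$ unconditionally for every graph containing $G_m$, including the complete graph on $3m+1$ vertices. Some hyperbolicity cones have no exact description at all [16]. The cones $K_G$ do have one by Fact 2.3, so here the obstruction concerns size alone.

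Several ideas in the proof come from elsewhere. Proposition 2.6 is a quantitative obstruction in the spirit of Brändén [3] and of the Clifford algebra approach of Netzer and Thom [14]. The entropy budget in Step 2 follows Nayak's bound for quantum random access codes [13] and the direct sum method of information complexity [2]. Measuring information in both directions appears in [12]. The cutoff argument for the upper bound is a discrete form of IMS localization [18].

The exclusion of auxiliary variables is essential for our examples. A point lies in $K_{G_m}$ if and only if each $x_{s_i}$, $0<i<m$, can be split between its two blocks so that every block lies in its own four-vertex cone. Sufficiency follows from (1) and convexity. For necessity at interior points, eliminate the blocks of $\Gamma_{s_0}$ from right to left by Schur complements. The resulting shares lie in $[0,x_{s_i}]$, so boundary points follow by taking limits. Each block has a path tree with $16$ nodes, so $m-1$ auxiliary variables reduce the size to $16m$.

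We have not tried to optimize the constant $c$, which is very small. For the complete graph on $M$ vertices, these arguments leave the least size of an exact description between $e^{\Omega(M)}$ and the path tree bound $O(M!)$.
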